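# Exact Generation of Random Variates with a Hazard Rate Given by a Lipschitz Differential Equation

Claude

*Autonomous unpublished manuscript*

Suppose that a hazard rate $h(x)=\varphi(x,y(x))$ is specified through an unsolved equation $y'=b(x,y)$ in $R^d$, and that only values of $b$ and $\varphi$ are available. We show that if $b$ and $\varphi$ are bounded and Lipschitz with known constants, a variate with exactly this hazard rate, censored at a given finite time, can be generated with an expected number of evaluations that is bounded uniformly over $b$, $\varphi$ and $d$. Ordinary thinning has infinite expected cost on this class. Without censoring, on the subclass with $\varphi\ge\lambda>0$, a uniformly bounded expected cost is attainable if and only if $\lambda>2L/3$, where $L$ is the Lipschitz constant of $b$ in $y$. We also find the sharp conditions when $b$ is only Hölder continuous or measurable in $x$. The main tool turns any Monte Carlo scheme that approximates a number $p\in[\eta,1-\eta]$ to prescribed accuracy with confidence $2/3$ into a coin that succeeds with probability exactly $p$.

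## 1. INTRODUCTION

We study the generation of a random variable $X$ on $[0,\infty)$ whose distribution function $F$ and hazard rate $h$ are defined by

$$1-F(x)=\exp\Big(-\int_0^x h\Big),\qquad h(x)=\varphi(x,y(x)),\qquad y(x)=\int_0^x b(t,y(t))\,dt .$$

Devroye [6] analyzed thinning when $h$ can be evaluated, and related its expected time to the moments of $X$. In many models, however, $h$ cannot be evaluated. This happens in survival models built on differential equations, and in piecewise deterministic Markov processes whose flow is not explicit. It also happens when a hazard rate depends upon its own distribution function, for then $y=F$ and $b=(1-y)\varphi$. We ask whether exact generation remains possible, and at what cost.

Fix $B>0$, $L>0$, $\rho\in[0,1]$ and $\lambda\in[0,B)$. Let $\mathcal C(\rho,\lambda)$ be the class of all Borel pairs $(b,\varphi)$, in all dimensions $d$, that satisfy, in the Euclidean norm,

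$$|b|\le B,\qquad |b(x,y)-b(x,\tilde y)|\le L|y-\tilde y|,\qquad |b(x,y)-b(\tilde x,y)|\le 2B|x-\tilde x|^\rho,$$

$$\lambda\le\varphi\le B,\qquad |\varphi(x,y)-\varphi(x,\tilde y)|\le B|y-\tilde y| .$$

Thus $\rho=1$ is the usual Lipschitz setting, which includes autonomous equations, while $\rho=0$ asks only for measurability in $x$.

Fix a horizon $T\in[2,\infty]$, and put $X_T=\min(X,T)$. Shorter horizons are covered by a change of time scale. A *generator* is a randomized algorithm that computes with real numbers, knows $B,L,\rho,\lambda,T,d$, and evaluates $b$ and $\varphi$ at points of its choice. For every member of the class, it must halt with probability one and return a variate distributed exactly as $X_T$. Its cost $N$ is the number of evaluations. It is *uniformly fast* if $E(N)$ is bounded over the class.

Write $s=\rho+\frac12$. Theorems 3, 5 and 6 give the following classification.

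| | $\lambda>0$ | $\lambda=0$ |
|---|---|---|
| A generator exists, $T<\infty$ | always | iff $\rho>0$ |
| Best uniform order of $P(N>n)$, $T<\infty$ | $n^{-s}$ | $n^{-\rho}$ |
| A uniformly fast generator exists, $T<\infty$ | iff $\rho>\frac12$ | iff $\rho=1$ |
| Its expected cost is at most a constant times | $E(e^{LX_T/s})$ | $E(e^{LX_T})$ |
| A uniformly fast generator exists, $T=\infty$ | iff $\rho>\frac12$ and $\lambda s>L$ | never |

Theorem 4 extends the Lipschitz result to all the jumps of a piecewise deterministic process on a finite interval.

Below, $A$ and $c$ denote positive constants that may change from line to line. They depend at most upon $B,L,\rho,\lambda$ unless we say otherwise, and never upon $d$. We write $u\wedge v=\min(u,v)$, and $[u]_\kappa$ for the point of $[-\kappa,\kappa]$ nearest to $u$. A *$p$-coin* is a Bernoulli variable with mean $p$. We first review the available methods.

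### 1.1. The Inversion Method

The usual approach integrates the differential equation numerically until the cumulative hazard reaches an exponential variate. See Christen and Rubio [5] for survival models and Riedler [20] for piecewise deterministic processes. Other discretizations are analyzed by Bertazzi, Bierkens and Dobson [2]. All of these are approximate. The exact method of Lemaire, Thieullen and Thomas [14] requires an explicit flow.

### 1.2. The Thinning Method

The method of Lewis and Shedler [15] uses the value $h(x)$ only to flip a coin. The following is a weighted form of Theorem 1 of [6].

FACT 1: Let $g\ge h$ be a constant. At the successive points $x<T$ of a Poisson process of rate $g$, flip independent $h(x)/g$-coins. Return the first point at which the coin succeeds, or $T$ if there is none. The result is distributed as $X_T$. If the coin at $x$ has expected cost $C(x)$, then

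$$E(N)=g\int_0^T C(x)(1-F(x))\,dx .$$

PROOF: The successful points form a Poisson process of rate $h$. A point at $x$ is examined if and only if no success precedes it. This event has probability $1-F(x)$ and is independent of the coin at $x$. Now apply Mecke's formula for sums over a Poisson process.

### 1.3. The Series Method

One can try to settle the test $U\le h(x)$, where $U$ is uniform on $[0,B]$, by refining guaranteed upper and lower bounds for $h(x)$. This is the series method (Devroye [7], Section IV.5). It has finite expected cost when known bounds on higher derivatives allow a solver of order greater than one. On our classes its expected cost is infinite, and so is that of every other way of settling the test.

FACT 2: Let $x\ge1$. Suppose that an algorithm decides correctly with probability one whether $U\le h(x)$, for every member of $\mathcal C(\rho,\lambda)$. Then there is a member with constant hazard rate for which $P(N>n)\ge cn^{-\rho}$ for all $n\ge1$. In particular, $E(N)=\infty$.

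PROOF: Let $w(u)=\max(0,u\wedge(1-u))$, and let $\mathcal V_n$ be the finite set of functions

$$v(t)=\frac B2(2n)^{-\rho}\sum_{j\in J}w(2nt-j),\qquad J\subset\{0,\dots,2n-1\},\quad |J|=n .$$

Each is nonnegative, is supported in $[0,1]$, and has integral $B(2n)^{-\rho}/16$. Given any $n$ points, some member of $\mathcal V_n$ vanishes at all of them.

Take $d=1$ and $\varphi=(\lambda+B)/2+[By]_{(B-\lambda)/2}$. With probability one, the algorithm is right simultaneously for $b=0$ and for all $b=v\in\mathcal V_n$. If it halts for $b=0$ within $n$ evaluations, it behaves identically for some $v$. Replacing $0$ by any $v\in\mathcal V_n$ raises $h(x)$ by the same amount, at least $cn^{-\rho}$. So $N>n$ whenever $U$ lies strictly between the two values.

### 1.4. Unbiased Estimates and Bernoulli Factories

Randomized solvers gain a factor $n^{-1/2}$ over deterministic ones (Heinrich and Milla [8], Kruse and Wu [12]). But they are biased, and the gain comes without a sure error bound. Randomized telescoping (McLeish [17], Rhee and Glynn [19]) can remove the bias. The resulting estimate is in general unbounded and sometimes negative, so that it cannot serve as a probability; see Jacob and Thiery [10].

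A Bernoulli factory makes an $f(p)$-coin out of exact $p$-coins (Keane and O'Brien [11], Nacu and Peres [18]). The construction of Łatuszyński et al. [13] needs bounding sequences that are reverse sub- and supermartingales, and that of Blanchet and Zhang [4] for diffusions uses sure error bounds. Theorem 1 needs only confidence intervals. We know of no earlier result of this kind.

## 2. EXACT COINS FROM MONTE CARLO APPROXIMATIONS

### 2.1. Probabilities Bounded Away from Zero and One

THEOREM 1: Let $p\in[\eta,1-\eta]$, where $\eta>0$ is known. Suppose that for each $k\ge1$ we can draw independent copies of a real random variable $Z_k$ with

$$P(|Z_k-p|\le2^{-k})\ge\tfrac23, \tag{1}$$

at cost at most $C_k$ each, where $C_k$ is nondecreasing. Then an exact $p$-coin can be flipped after almost surely finitely many draws. Its cost $N$ satisfies

$$E(N)\le A\sum_{k\ge1}2^{-k}C_k,\qquad E\big((N\wedge n)^2\big)\le A\sum_{k\ge1}2^{-k}(C_k\wedge n)^2\quad(n\ge1),$$

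where $A$ depends only upon $\eta$.

Up to the constant, these are the bounds that the series method would give if (1) held with probability one. Nothing is assumed about $Z_k$ when it misses its target.

The proof uses the following lemma. Factories for smooth functions are due to Holtz, Nazarov and Peres [9]. We give a short construction based upon the Poisson product estimate (see [3]).

LEMMA 1: Let $f\in C^6[0,1]$ and $\gamma>0$. From independent $a$-coins, with $a\in[0,1]$ unknown, one can compute a variable $W$ with

$$E(W)=f(a),\qquad \min f-\gamma\le W\le\max f+\gamma .$$

The number of coins used is chosen before any is flipped. Its law depends only upon $f$ and $\gamma$, and it has a finite second moment.

PROOF OF LEMMA 1: Call the coins $I_1,I_2,\dots$. For $\omega>0$, let $M$ be Poisson with mean $\mu=\omega\sqrt{\omega^2+1}$, and put

$$Q_\omega=e^{\mu-\omega^2}\prod_{j=1}^M\frac{\omega+iI_j}{\sqrt{\omega^2+1}} .$$

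The Poisson generating function gives $E(Q_\omega)=e^{i\omega a}$. Since $\mu-\omega^2\le\frac12$, we have $|Q_\omega|\le e^{1/2}$.

Extend $f$ to a $C^6$ function of period 2 by Hermite interpolation on $[1,2]$. This multiplies its $C^6$ norm by at most an absolute constant. Integrating the Fourier coefficients by parts six times gives

$$f(a)=\frac12\int_0^2f-\sum_{m\ge1}(\pi m)^{-6}\int_0^2f^{(6)}(v)\cos(\pi m(a-v))\,dv .$$

Let $V$ be uniform on $[0,2]$, and independently let $P(J=m)=945(\pi m)^{-6}$, $m\ge1$. Then

$$f(V)-\frac2{945}f^{(6)}(V)\,\mathrm{Re}\big(e^{-i\pi JV}Q_{\pi J}\big) \tag{2}$$

has mean $f(a)$ and is bounded by an absolute constant times $\|f\|_{C^6[0,1]}$. Also $E(M^2)<\infty$, because $E(J^4)<\infty$.

To obtain the stated range, let $f_r$ be the $r$th Bernstein polynomial of $f$. It is classical that $f_r\to f$ in $C^6[0,1]$ (Lorentz [16]). The variable $f((I_1+\dots+I_r)/r)$ has mean $f_r(a)$ and lies in the range of $f$. Add to it the estimate (2) for the function $f-f_r$, with $r$ so large that this estimate is bounded by $\gamma$.

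PROOF OF THEOREM 1: We telescope smoothed medians of the $Z_k$. Unlike the means, these are controlled by (1).

Fix a $C^6$ function $\psi:[0,1]\to[0,1]$ that equals 0 on $[0,\frac13]$ and 1 on $[\frac23,1]$. Let $\chi(a)=\psi(a)/a$, with $\chi(0)=0$. Then $\chi\in C^6$, $0\le\chi\le3$, and $\chi(a)=1/a$ for $a\ge\frac23$. Set $Z_0=0$, so that (1) holds for $k=0$ too. For real $u$, define

$$a_k(u)=P(Z_k>u),\qquad q_k(u)=P(|Z_k-u|\le2^{1-k}),$$

$$D_k(u)=\psi(a_{k+1}(u))-\psi(a_k(u)).$$

By (1), $\psi(a_k(u))$ is exactly 1 for $u<p-2^{-k}$ and exactly 0 for $u>p+2^{-k}$. Hence $D_k$ vanishes outside $[p-2^{-k},p+2^{-k}]$, and

$$\sum_{k\ge0}\int D_k(u)\,du=\lim_{k\to\infty}\int\big(\psi(a_k(u))-1_{u<0}\big)\,du=p. \tag{3}$$

Inside that interval, (1) gives $q_k(u)\ge\frac23$. Therefore

$$D_k(u)\,\chi(q_k(u))\,q_k(u)=D_k(u),\qquad\text{all }u. \tag{4}$$

For any given $u$, one fresh copy of $Z_k$ yields an exact $a_k(u)$-coin or an exact $q_k(u)$-coin. So the following algorithm can be carried out.

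> (Level) Generate $K$ with $P(K=k)=2^{-k-1}$, $k\ge0$.
>
> (Location) Draw $Z_K$, and generate $Y$ uniformly on $[Z_K-2^{1-K},Z_K+2^{1-K}]$.
>
> (Estimates) With fresh draws and Lemma 1, taking $\gamma=\frac12$, compute conditionally independent unbiased estimates $W_1,W_2,W_3$ of $\psi(a_{K+1}(Y))$, $\psi(a_K(Y))$ and $\chi(q_K(Y))$.
>
> (Exit) Return $W\leftarrow8(W_1-W_2)W_3$.

We have $|W|\le8\cdot2\cdot\frac72=56$. Given $K=k$, the variable $Y$ has density $2^{k-2}q_k$. By (4) and (3),

$$E(W)=8\sum_{k\ge0}2^{-k-1}\,2^{k-2}\int D_k(u)\,du=p .$$

Comparing $(W+56)/112$ with a uniform variate thus gives a $(p+56)/112$-coin. Choose a $C^6$ function $f:[0,1]\to[\eta/2,1-\eta/2]$ with $f(a)=112a-56$ whenever the right-hand side lies in $[\eta,1-\eta]$. Apply Lemma 1 to these coins, with $\gamma=\eta/2$. The result lies in $[0,1]$ and has mean $p$, and one more comparison with a uniform variate gives the $p$-coin.

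One copy of $W$ uses $M$ draws, each of cost at most $C_{K+1}$, where $M$ is independent of $K$ and $E(M^2)<\infty$. The number $\nu$ of copies of $W$ is independent of the copies, and $E(\nu^2)\le A$. This gives the first bound. For the second, use twice the inequality

$$\Big(n\wedge\sum_{i=1}^m N_i\Big)^2\le m\sum_{i=1}^m(N_i\wedge n)^2,\qquad N_i\ge0. \tag{5}$$

Theorem 1 is proved.

REMARK: Theorem 1 does not refer to differential equations. With Fact 1, it gives an exact generator for any hazard rate lying between two known positive constants whose values can be estimated to any prescribed accuracy with confidence $\frac23$.

### 2.2. Probabilities That May Vanish

When $p=0$ is possible, a coin may succeed only after it has become certain that $p>0$. Deterministic approximations can supply this certainty, but for Lipschitz equations their cost is just too large to be summable. We therefore screen with the random approximations, and pay for certainty mainly when it is likely to be needed.

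THEOREM 2: Let $p\in[0,\frac1{32}]$. Suppose that for each $k\ge1$ we can draw independent copies of a variable $Z_k$ satisfying (1), at cost at most $R2^{2k/3}$ each. Suppose also that we can compute a nonrandom $z_k$ with $|z_k-p|\le2^{-k}$, at cost at most $R2^k$. Then an exact $p$-coin can be flipped at expected cost at most $AR$, where $A$ is an absolute constant.

PROOF: Let $j^*$ be the least $j\ge1$ with $z_j\ge2^{1-j}$. If $p=0$, then $j^*=\infty$. Otherwise $j^*$ is finite and $p\ge2^{-j^*}$, so that $j^*\ge5$. As the condition fails at $j^*-1$, we then have

$$2^{-j^*}\le p<6\cdot2^{-j^*}. \tag{6}$$

The *screen at level $j$* draws $2j+1$ copies of $Z_{j+2}$, and passes if a majority of them exceed $2^{-j-1}$. Let $\theta_j$ be the probability that it passes. By (1) and Hoeffding's inequality,

$$\theta_j\ge\tfrac23\ \text{ if }p\ge2^{-j},\qquad \theta_j\le e^{-j/9}\ \text{ if }p\le2^{-j-2}. \tag{7}$$

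The coin is flipped as follows.

> (Level) Generate $J$ with $P(J=j)=2^{4-j}$, $j\ge5$.
>
> (Screen) Run the screen at level $J$. If it fails, return 0.
>
> (Certify) Compute $z_1,z_2,\dots$ up to index $J\wedge j^*$. If $j^*\ne J$, return 0.
>
> (Exit) Return the product of a $2^{J-3}p$-coin and an independent $1/(2\theta_J)$-coin.

In the last step, $J=j^*$. By (6), $2^{J-3}p\in[\frac18,\frac34]$, so Theorem 1 supplies the first coin from the approximations $2^{J-3}Z_{k+J}$. By (7), $\theta_J\ge\frac23$. Lemma 1 supplies the second coin from fresh runs of the screen: take $\gamma=\frac15$ and a $C^6$ function $f:[0,1]\to[\frac12,\frac45]$ that equals $1/(2a)$ on $[\frac23,1]$.

If $p=0$, the algorithm always returns 0. Otherwise, with $j=j^*$, it returns 1 with probability

$$2^{4-j}\cdot\theta_j\cdot2^{j-3}p\cdot\frac1{2\theta_j}=p .$$

Given $J=j$, the screening and exit steps have expected cost at most $ARj2^{2j/3}$, which is summable against $2^{4-j}$. Certification has expected cost at most

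$$32R\sum_{j\ge5}\theta_j\,2^{(j\wedge j^*)-j}.$$

The terms with $j\ge j^*-4$ add up to at most 6. For $j\le j^*-5$ we have $p\le2^{-j-2}$, by (6) or because $p=0$. By (7), these terms add up to at most $\sum_je^{-j/9}$. This proves the theorem.

## 3. EXPECTED TIME ANALYSIS FOR DIFFERENTIAL EQUATIONS

THEOREM 3: There are generators for $\mathcal C(\rho,\lambda)$ with the following properties, where $A_T$ may also depend upon $T$.

(i) Let $\lambda>0$ and $T\le\infty$. A generator exists for every $\rho\in[0,1]$. If $T<\infty$, it has $P(N>n)\le A_Tn^{-s}$. If $\rho>\frac12$, it has

$$E(N)\le A\,E\big(e^{LX_T/s}\big).$$

(ii) Let $\lambda=0$, $\rho=1$ and $T<\infty$. There is a generator with

$$E(N)\le A\,E\big(e^{LX_T}\big).$$

(iii) Let $\lambda=0$, $\rho>0$ and $T<\infty$. There is a generator with $P(N>n)\le A_Tn^{-\rho}$.

When $\lambda>0$, $X$ is stochastically smaller than an exponential variable of rate $\lambda$. So for $\rho>\frac12$ and $\lambda s>L$, part (i) gives $E(N)\le A\lambda s/(\lambda s-L)$, even when $T=\infty$.

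The approximations come from the next lemma. The randomized scheme and its order are known [12]. We include the proof because we need its dependence upon $x$ and $d$.

LEMMA 2: Let $x\ge0$, $k\ge1$ and $p=h(x)/(32B)$. A variable $Z_k$ satisfying (1) can be drawn with at most $A(2^ke^{Lx})^{1/s}$ evaluations. If $\rho>0$, a nonrandom $z_k$ with $|z_k-p|\le2^{-k}$ can be computed with at most $A(2^ke^{Lx})^{1/\rho}$ evaluations.

PROOF OF LEMMA 2: First consider an interval of length at most 1, and the solution $y$ with an arbitrary starting value $y_0$. Take $n$ equal steps of length $\delta$, with grid points $x_i$, and set

$$y_{i+1}=y_i+\delta\,b\big(x_i+\tau_i\delta,\ y_i+\tau_i\delta\,b(x_i,y_i)\big),\qquad \tau_i\in[0,1].$$

The function $\beta(t)=b(t,y(t))$ varies by at most $A\delta^\rho$ over one step. Hence

$$\xi_i=\delta\beta(x_i+\tau_i\delta)-\int_{x_i}^{x_{i+1}}\beta$$

satisfies $|\xi_i|\le A\delta^{1+\rho}$. Let $\Delta_i=y_i-y(x_i)$. The second argument of the outer $b$ differs from $y(x_i+\tau_i\delta)$ by at most $(1+L)|\Delta_i|+A\delta^{1+\rho}$. Summing over the steps,

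$$|\Delta_m|\le\Big|\sum_{i<m}\xi_i\Big|+A\delta\sum_{i<m}|\Delta_i|+A\delta^{1+\rho}.$$

If all $\tau_i=0$, which is Euler's method, the first term is at most $An^{-\rho}$. If the $\tau_i$ are independent and uniform, the $\xi_i$ are independent and centered, and the first term has $L^2$ norm at most $An^{-s}$. By the discrete Gronwall inequality, the final error has $L^2$ norm at most $An^{-r}$, with $r=\rho$ and $r=s$ respectively.

Now cut $[0,x]$ at the integers, and use $n_j=\lceil ne^{-Lj/(2r)}\rceil$ steps on the piece that starts at $j$. The exact flow multiplies the error made on that piece by at most $e^{L(x-j)}$. The total error therefore has $L^2$ norm at most

$$A\sum_je^{L(x-j)}n_j^{-r}\le Ae^{Lx}n^{-r},$$

and the number of evaluations is at most $An+2(x+1)$. Take $n=\lceil(A2^ke^{Lx})^{1/r}\rceil$ with $A$ large, and evaluate $\varphi/(32B)$ at the computed point. The Lipschitz condition on $\varphi$ and, in the random case, Chebyshev's inequality finish the proof.

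PROOF OF THEOREM 3: Use Fact 1 with $g=32B$.

For (i), flip the coins by Theorem 1, with $\eta=\lambda/(32B)$ and $C_k=A(2^ke^{Lx})^{1/s}$. If $s>1$, the coin at $x$ has expected cost at most $Ae^{Lx/s}$. The bound on $E(N)$ follows from the identity

$$\int_0^Te^{tx}(1-F(x))\,dx=\frac{E(e^{tX_T})-1}{t},\qquad t>0. \tag{8}$$

If $T<\infty$, the cost $N_x$ of the coin at $x$ satisfies

$$E\big((N_x\wedge n)^2\big)\le A_T\sum_k2^{-k}(2^{k/s}\wedge n)^2\le A_Tn^{2-s},$$

because $s<2$. The number of candidate points in $[0,T]$ is Poisson, so (5) gives a bound of the same form for $N$. Markov's inequality yields the tail bound.

For (ii), flip the coins by Theorem 2, with $R=Ae^{Lx}$, and use (8).

For (iii), use the series method. With $U$ uniform on $[0,1]$, compute $z_1,z_2,\dots$ until $|z_k-U|>2^{-k}$, at which point the sign of $p-U$ is known. Level $k$ is passed with probability at most $2^{2-k}$, and the cost through level $k$ is at most $A_T2^{k/\rho}$. The tail calculation in (i) applies with $\rho$ in place of $s$.

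REMARK: All the functions to which Lemma 1 was applied can be taken piecewise rational. The remaining work thus obeys the same bounds as $N$, if vector operations in $R^d$, elementary functions and uniform variates have unit cost. The constants are large, and we make no claim about practical speed.

We next treat processes with many jumps. A piecewise deterministic process has a discrete mode $i$ and a position $y\in R^d$, with known initial values. Between jumps, $y'=b_i(x,y)$. Jumps of type $\ell\in\{1,\dots,m\}$ occur at rate $\varphi_{i\ell}(x,y)$. Such a jump changes the mode to a known function of $(i,\ell)$, and moves $y$ to $r_{i\ell}(y)$.

THEOREM 4: Assume that every pair $(b_i,\varphi_{i\ell})$ belongs to $\mathcal C(1,0)$, and that every $r_{i\ell}$ is Lipschitz with a known constant $\Lambda\ge1$. Let $T<\infty$. Then the times and types of all jumps in $[0,T]$ can be generated with exactly their joint law. The expected number of evaluations of the $b_i$, $\varphi_{i\ell}$ and $r_{i\ell}$ is bounded in terms of $B,L,\Lambda,m,T$ only.

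PROOF: In this proof, $A$ may also depend upon $\Lambda,m,T$. Generate candidate points at rate $32mB$, and give each an independent uniform type $\ell$. Accept a candidate at $x$ with probability $p=\varphi_{i\ell}(x,y(x-))/(32B)$, where $i$ is the current mode. The accepted points have the required conditional intensities.

Given the $J$ jumps accepted before $x$, the number $p$ is nonrandom. To approximate it, start from time 0, cut $[0,x]$ at the integers and at these jumps, and use $n$ steps of the schemes of Lemma 2 on every piece. The cost is at most $A(J+1)n$. The error is at most $A(J+1)\Lambda^Jn^{-1}$ for Euler's method, and at most $A(J+1)\Lambda^Jn^{-3/2}$ in $L^2$ for the randomized one. So Theorem 2 applies with $R=A(J+1)^2\Lambda^J$.

Let $\nu$ be the number of candidates, a Poisson variable. Since $J\le\nu$, the expected total cost is at most $A\,E(\nu(\nu+1)^2\Lambda^\nu)<\infty$.

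EXAMPLE: *Mean-field chains.* Let a chain on finitely many states have jump rates that are Lipschitz functions of its own current law, with known bounds. Let $y$ be that law. It solves the nonlinear forward equation, whose coefficients we extend from the simplex by projection. With every $r_{i\ell}$ equal to the identity, Theorem 4 produces exact paths on $[0,T]$ in finite expected time.

## 4. LOWER BOUNDS FOR ALL GENERATORS

The bounds in this section hold for every generator, whether or not it uses thinning. Suprema are taken over $\mathcal C(\rho,\lambda)$.

### 4.1. Hazard Rates That May Vanish

THEOREM 5: Let $\lambda=0$ and $T<\infty$. If $\rho=0$, no generator exists. If $\rho>0$, every generator satisfies

$$\sup P(N>n)\ge c\,\big(1\wedge e^{LT}n^{-\rho}\big),\qquad n\ge1 .$$

In particular, $\sup E(N)=\infty$ if $\rho<1$, and $\sup E(N)\ge ce^{LT}$ if $\rho=1$.

PROOF: Take $d=1$, $\kappa=B/(2L)$, and

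$$b_0(x,y)=L[y]_\kappa,\qquad \varphi(x,y)=1_{T-1\le x\le T}\,\max(0,\eta-B|y|),$$

where

$$\eta=B\min\big(1,\ \kappa,\ e^{L(T-2)}B(2n)^{-\rho}/16\big).$$

For $b=b_0$, the solution is $y=0$, and $P(X_T<T)=1-e^{-\eta}$. For $b=b_0+v$ with $v\in\mathcal V_n$, we have $y(1)\ge\int v$. Hence $By\ge\eta$ on $[T-1,T]$, and $P(X_T<T)=0$.

A run for $b_0$ with $N\le n$ is also a run for one of the finitely many $b_0+v$. So, for $b_0$, the event that $N\le n$ and the output is less than $T$ has probability zero. It follows that $P(N>n)\ge1-e^{-\eta}$. If $\rho=0$, then $\eta$ does not depend upon $n$, and the algorithm fails to halt with positive probability.

The last two assertions follow from $E(N)\ge nP(N>n)$, with $n\to\infty$ and $n=\lceil e^{LT}\rceil$ respectively.

REMARK: For $\rho=1$, Theorems 3 and 5 show that the best worst-case expected cost has exact order $e^{LT}$. No generator is uniformly fast for $\lambda=0$ and $T=\infty$, since it would serve for every finite $T$. The tail bound $c/n$ is compatible with a bounded mean because the worst member of the class changes with $n$. The case $\rho=0$ shows that the margin at zero in Theorem 1 cannot be removed.

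### 4.2. Hazard Rates Bounded Away from Zero

THEOREM 6: Let $\lambda>0$. Every generator has the following properties.

(i) $\sup P(N>n)$ is not $o(n^{-s})$ as $n\to\infty$.

(ii) If $\rho\le\frac12$, then $\sup E(N)=\infty$.

(iii) If $T=\infty$ and $\lambda s\le L$, then $\sup E(N)=\infty$.

The proof uses only $d=1$, except in the boundary cases $\rho=\frac12$ and $\lambda s=L$, where it uses arbitrarily large $d$. We hide random signs in $b$, as in Bakhvalov's lower bound for integration [1], and let $\varphi$ react nonlinearly to their sum. The next lemma is in the spirit of known bounds on the Fourier coefficients of decision trees (see Tal [21]). Let $G(z)=\max(0,\frac12-|z|)$.

LEMMA 3: Let $\sigma$ be uniform on $\{-1,1\}^n$, and put $\zeta=n^{-1/2}\sum_j\sigma_j$. A randomized algorithm inspects $M$ distinct signs, adaptively, and then accepts or rejects. Suppose that for every $\sigma$ it accepts with probability $\alpha-\delta G(\zeta)$, where $\alpha$ and $\delta>0$ are constants. Then

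$$E(M^2)\ge c\,\delta n^2,\qquad n\ge n_0,$$

where $c$ and $n_0$ are absolute constants.

PROOF OF LEMMA 3: Let $e_4$ denote the fourth elementary symmetric polynomial. For $m$ signs with sum $S$,

$$24e_4=S^4-(6m-8)S^2+3m^2-6m. \tag{9}$$

Thus $24e_4(\sigma)\ge n^2$ when $|\zeta|\le\frac12$ and $n\ge12$. Also $E(e_4(\sigma))=0$, and $E(G(\zeta))$ has a positive limit by the central limit theorem. If $I$ is the indicator of acceptance, it follows that

$$|E(Ie_4(\sigma))|=\delta E\big(G(\zeta)e_4(\sigma)\big)\ge c\,\delta n^2,\qquad n\ge n_0 .$$

Given the whole run, the uninspected signs are independent and centered. The conditional mean of $e_4(\sigma)$ is therefore $e_4$ of the inspected signs. Let $S$ be their sum. By (9),

$$|E(Ie_4(\sigma))|\le A\,E(S^4+M^2).$$

Finally, $S$ is a simple random walk stopped at the bounded stopping time $M$, so that $E(S^4)\le A\,E(M^2)$ by Burkholder's inequality.

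PROOF OF THEOREM 6: Choose a dimension $d$ and an amplitude $a>0$. For $1\le k\le d$, choose weights $\eta_k>0$, integers $t_k\in[2,T]$, and integers $n_k\ge n_0$ with $n_{k+1}\ge2n_k$. Let the $\sigma_{kj}$ be independent uniform signs, and put

$$v_k(x)=an_k^{-\rho}\sum_{j=0}^{n_k-1}\sigma_{kj}\,w(n_kx-j),\qquad \zeta_k=n_k^{-1/2}\sum_j\sigma_{kj},\qquad \varepsilon_k=\frac a4n_k^{-s}.$$

Then $v_k$ is supported in $[0,1]$ and has integral $\varepsilon_k\zeta_k$. With $\kappa=B/(2L\sqrt d)$, define the coordinates of $b$, and the function $\varphi$, by

$$b_k(x,y)=L[y_k]_\kappa+e^{Lx}v_k(x),$$

$$\varphi(x,y)=\lambda-\sum_{k=1}^d1_{t_k-1\le x<t_k}\,\log\Big(1-\eta_kG\big(y_ke^{-Lx}/\varepsilon_k\big)\Big).$$

Fix $c_0\in(0,1]$ with $c_0\le B-\lambda$, $(2+L)e^Lc_0\le B$ and $2Le^Lc_0\le B$. Write $v=(v_1,\dots,v_d)$. We shall impose three conditions.

(a) $|v_k|\le c_0/\sqrt d$ for all $k$, and $|v(x)-v(\tilde x)|\le2c_0|x-\tilde x|^\rho$.

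(b) $\sum_k\eta_k\le c_0$, and $\sum_{k:\,t_k=t}(\eta_ke^{-Lt}/\varepsilon_k)^2\le c_0^2$ for every $t$.

(c) $\varepsilon_ke^{Lt_k}\le c_0/\sqrt d$ for all $k$.

Under (a), $|b|\le B/2+e^Lc_0\le B$, and $b$ has Hölder constant at most $(2+L)e^Lc_0$ in $x$ and Lipschitz constant at most $L$ in $y$. Under (b), $\lambda\le\varphi\le\lambda+c_0$, and $\varphi$ has Lipschitz constant at most $2e^Lc_0$ in $y$. So $(b,\varphi)\in\mathcal C(\rho,\lambda)$. Note that

$$|v_k(x)-v_k(\tilde x)|\le an_k^{-\rho}\big(1\wedge n_k|x-\tilde x|\big), \tag{10}$$

so that (a) holds whenever $a=c_0/\sqrt d$.

By (a), no clipping occurs on $[0,1]$. For $x\ge1$, we have $y_k(x)=e^{Lx}\varepsilon_k\zeta_k$ until $|y_k|$ reaches $\kappa$, and $|y_k|\ge\kappa$ afterwards. If this has happened by a time $x\le t_k$, then (c) shows that both $|\zeta_k|$ and $|y_k(x)|e^{-Lx}/\varepsilon_k$ are at least 1. In either case, $G(y_k(x)e^{-Lx}/\varepsilon_k)=G(\zeta_k)$ on $[t_k-1,t_k)$. Hence, given the signs,

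$$P(X_T\ge t_k)=e^{-\lambda t_k}\prod_{j:\,t_j\le t_k}\big(1-\eta_jG(\zeta_j)\big).$$

Fix all signs outside block $k$. The last expression is then of the form $\alpha-\delta G(\zeta_k)$, with $\delta\ge\frac12\eta_ke^{-\lambda t_k}$. An evaluation of $b$ involves at most one sign of block $k$, and an evaluation of $\varphi$ involves none. Lemma 3 gives

$$E\big((N\wedge n_k)^2\big)\ge c\,\eta_ke^{-\lambda t_k}n_k^2, \tag{11}$$

where the expectation includes the signs. Because $n_{k+1}\ge2n_k$, we have $\sum_k(N\wedge n_k)^2/n_k\le4N$. Therefore

$$\sup E(N)\ge c\sum_{k=1}^d\eta_ke^{-\lambda t_k}n_k. \tag{12}$$

It remains to choose the parameters.

*One block.* Take $d=1$, $a=c_0$, $t_1=t$, $n_1=n\ge\max(n_0,e^{Lt/s})$ and $\eta_1=c_0\varepsilon_1e^{Lt}$. Conditions (a)–(c) hold, and (11) becomes

$$E\big((N\wedge n)^2\big)\ge c\,e^{(L-\lambda)t}n^{2-s}.$$

Let $t=2$. If $\sup P(N>m)=o(m^{-s})$, then the left-hand side is $o(n^{2-s})$, because $s<2$. This proves (i). Dividing by $n$ gives $\sup E(N)\ge cn^{1-s}$, which proves (ii) for $\rho<\frac12$.

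If $T=\infty$, take instead $n=\lceil e^{Lt/s}\rceil$ with $t$ large. Then $\sup E(N)\ge ce^{(L/s-\lambda)t}$, which proves (iii) for $\lambda s<L$.

*The case $\rho=\frac12$.* Take $a=c_0$, $t_k=2$, $\eta_k=c_0\varepsilon_k/\sqrt d$ and $n_k=2^km$, where the integer $m\ge\max(d,n_0)$ is large enough for (c). Condition (b) is immediate. Condition (a) follows from $n_k\ge d$, from (10), and from

$$\sum_k\big(n_k^{-1}\wedge n_ku^2\big)\le4u,\qquad u>0 .$$

Here $\varepsilon_kn_k=c_0/4$, so (12) gives $\sup E(N)\ge c\sqrt d$. Let $d\to\infty$.

*The case $T=\infty$, $\lambda s=L$.* Take $d\ge e^{2L}$, $a=c_0/\sqrt d$ and $\eta_k=c_0^2/d$. Let $t_k$ be the least integer with $\varepsilon_ke^{Lt_k}\ge c_0/d$. Choose the $n_k$ so large and so widely spaced that the $t_k$ are distinct and at least 2. Since

$$c_0/d\le\varepsilon_ke^{Lt_k}\le e^Lc_0/d,$$

conditions (a)–(c) hold, and

$$e^{-\lambda t_k}=\big(e^{-Lt_k}\big)^{1/s}\ge\Big(\frac{\sqrt d}{4e^L}\Big)^{1/s}\frac1{n_k}.$$

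By (12), $\sup E(N)\ge c\,d^{1/(2s)}$. Letting $d\to\infty$ completes the proof of Theorem 6.
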